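# Simulated Tempering Langevin Monte Carlo without Markov Chain Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many inference problems call for samples from a density known only up to normalization. Langevin dynamics provides them quickly when the density is strongly log-concave, but it can need exponential time to pass between modes. Ge, Lee and Risteski proved that adding simulated tempering gives a polynomial-time sampler for mixtures of translates of a strongly log-concave density, and for bounded perturbations of such mixtures.

We give a short proof of their theorem for the same algorithm, including discretization, estimation of the partition functions, and perturbations. The resulting running time depends on the number of components instead of the smallest weight.

The analysis rests on one inequality, proved by a telescoping sum, which ties every temperature to the highest one. The inequality is linear in the underlying densities, so it passes from the components to the mixture by addition. No decomposition theorem or projected chain is needed.

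## 1 Introduction

A Markov chain with local moves tends to stay near the first mode it finds. Simulated tempering addresses this by letting the chain visit flattened versions of the target. Ge, Lee and Risteski [GLR17, GLR18] proved that the method works for mixtures of strongly log-concave densities of a common shape.

Their proofs split the tempering chain into smaller chains and then study an auxiliary chain on the pieces. So do the later analyses of this problem known to us. This paper shows that the splitting can be dropped.

### 1.1 Problem statement

**Problem 1.1.** Let $f_0:\mathbb R^d\to\mathbb R$ be twice differentiable, with $\nabla f_0(0)=0$ and $\kappa I\preceq\nabla^2f_0\preceq KI$, where $\kappa>0$. Take centers with $\|\mu_j\|\le D$ and weights $w_1,\dots,w_m\ge0$ summing to one. Put
$$f_j(x)=f_0(x-\mu_j),\qquad \tilde f=-\ln\sum_{j=1}^m w_je^{-f_j}.$$
Let $f$ be twice differentiable and satisfy, at every point,
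$$|f-\tilde f|\le\Delta,\qquad\|\nabla f-\nabla\tilde f\|\le\tau,\qquad\|\nabla^2f-\nabla^2\tilde f\|\le\tau. \tag{1.1}$$
Using queries to $f$ and $\nabla f$, sample from $p\propto e^{-f}$.

The algorithm is given the bounds $m,D,\kappa,K,\Delta,\tau$. It is not given $f_0$, the centers or the weights.

### 1.2 Our results

**Theorem 1.2 (Main).** For $\varepsilon\in(0,1)$, Algorithm 2 with suitable parameters solves Problem 1.1 to total variation error $\varepsilon$ in time
$$\operatorname{poly}\left(m,\ D,\ d,\ 1/\varepsilon,\ 1/\kappa,\ K,\ e^{\Delta},\ \tau\right).$$

When all weights are at least $w_{\min}>0$, we have $m\le1/w_{\min}$. If only $w_{\min}$ is known, add components of weight zero until $m=\lfloor1/w_{\min}\rfloor$. Thus the case $\Delta=\tau=0$ gives the main theorem of [GLR18] (Theorems 1.2, 4.2 and 4.3 there), and the general case gives its perturbed version (Theorem 1.3 there).

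Assumption 4.1 of that paper displays only one side of the Hessian condition in (1.1). We use the two-sided condition, as do its Theorem 1.3 and the proof in its Appendix C.

## 2 Overview of algorithm

The algorithm is that of [GLR18]. It has two kinds of moves.

### 2.1 Langevin dynamics

Fix inverse temperatures $0<\beta_1<\dots<\beta_L=1$, and write
$$Z(\beta)=\int e^{-\beta f},\qquad Z_i=Z(\beta_i),\qquad p_i=e^{-\beta_if}/Z_i.$$
The diffusion $dX_t=-\beta_i\nabla f(X_t)\,dt+\sqrt2\,dW_t$ is reversible for $p_i$. An *Euler step* of length $s$ at level $i$ approximates it by
$$x\leftarrow x-s\beta_i\nabla f(x)+\sqrt{2s}\,\zeta,\qquad\zeta\sim N(0,I).$$

**Prior work on Langevin dynamics.** Rapid mixing for strongly convex potentials follows from [BL76, BÉ85]. Dalalyan [Dal17] controlled the error of Euler steps through Girsanov's theorem, and we use his method.

### 2.2 Simulated tempering

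Simulated tempering [MP92] makes the level part of the state. Suppose we have estimates $\widehat Z_1,\dots,\widehat Z_\ell$ for the first $\ell$ levels. A *level move* from $(i,x)$ proposes $i'=i\pm1$, each with probability $1/2$. A proposal outside $[\ell]=\{1,\dots,\ell\}$ is rejected. Otherwise the state becomes $(i',x)$ with probability
$$\min\left\{1,\ \frac{e^{-\beta_{i'}f(x)}/\widehat Z_{i'}}{e^{-\beta_if(x)}/\widehat Z_i}\right\}.$$

**Prior work on simulated tempering.** General spectral gap bounds were obtained in [MR02, WSH09] by partitioning the state space. For mixtures, [GLR17] constructs a partition by spectral methods, and [GLR18] replaces it by a decomposition of the stationary measure. That approach has since been adapted to Metropolis chains [GBZ25, Zho25] and, for samplers without tempering, to weak Poincaré inequalities [Qin26].

### 2.3 Main algorithm

**Algorithm 1** (sampling at level $\ell$). Steps 1–3 form one *run*.

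1. Start at $(1,x)$ with $x\sim N(0,\sigma_0^2I)$.
2. Cut $[0,T]$ into intervals at the points of an independent Poisson process of rate $\lambda$.
3. Treat the intervals in order. Cover an interval of length $t$ by $\lceil t/\eta\rceil$ equal Euler steps at the current level. Make one level move between consecutive intervals.
4. Return $x$ if the run ends at level $\ell$. Otherwise begin a fresh run.

**Algorithm 2** (main algorithm).

1. Set $\widehat Z_1=1$.
2. In stage $\ell=1,\dots,L-1$, draw $x_1,\dots,x_n$ by independent calls to Algorithm 1 at level $\ell$, and set
$$\widehat Z_{\ell+1}=\widehat Z_\ell\cdot\frac1n\sum_{k=1}^ne^{-(\beta_{\ell+1}-\beta_\ell)f(x_k)}.$$
3. In stage $L$, output the result of Algorithm 1 at level $L$.

## 3 Overview of the proof techniques

A Poincaré inequality bounds $\int(g-c)^2\nu$, where the centering constant $c$ depends on $\nu$. Such inequalities cannot simply be added over the components of a mixture, because their constants $c$ differ. The projected chain in a decomposition theorem serves to reconcile these constants. We instead use an inequality with no centering.

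**Step 1.** For a single component, bound the second moment of $g$ at any level by its second moment at level 1, plus energy terms (Lemma 6.1). Both sides are linear in the densities.

**Step 2.** Add these bounds over the components. At inverse temperature $\beta$, component $j$ has weight comparable to $w_j^\beta$. This weight only grows as $\beta$ decreases, so the hotter levels have enough mass to pay for the sum.

**Step 3.** Center once, at level 1, where the whole target satisfies a Poincaré inequality (Lemma 7.3). This gives the spectral gap (Theorem 7.4).

**Step 4.** Bound the errors from discretization and from the estimates $\widehat Z_i$ (Sections 8 and 9).

### 3.1 Comparison to previous proofs

| In [GLR18] | Here |
|---|---|
| Decomposition theorem, projected chain, and congestion bound for that chain (Theorems 6.3, 7.1) | One telescoping sum, and a Poincaré inequality at level 1 |
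| A second tempering process and a comparison with the true one (Section 7.2) | Monotonicity of integrals |
| Divergences between components and partition function ratios, through Hargé's theorem and concentration (Appendix G) | Pointwise bounds from $f_0(tx)\ge tf_0(x)$ |
| Separate passes for Gaussian, log-concave and perturbed targets (Sections 7–9, Appendices B and C) | One pass |

The closest later work is by Zhou [Zho25], who adds the component label to the state. His argument uses two auxiliary chains, a state decomposition theorem and a gap estimate for a projected chain. It treats Metropolis versions of the algorithm and obtains logarithmic dependence on $1/\varepsilon$, which we do not claim. Its mixing theorem takes the level weights and a warm start as given.

Several of our ingredients are borrowed.

- Telescoping along a random path and applying Cauchy–Schwarz is the idea behind canonical paths and flows [DS91, Sin92]. The route through the hottest level is the one used in [WSH09, GLR18].
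- Lemma 7.1(a) is a variant of [GLR18, Lemma 7.3], with $w_j^\beta$ in place of $w_j$. The scaling bound in part (b) is familiar from annealing of log-concave functions [LV06].
- Lemma 7.3 is the Lipschitz perturbation argument found in [CG21, Theorem 2.1].
- Section 5, the Hessian computation in Lemma 7.2, and the outline of Section 9 follow [GLR18].

The contribution is the linear inequality and its use in place of decomposition. All lemmas are proved below. We quote only the classical facts in Appendix A and textbook probability.

## 4 Theorem statements

Define
$$B=me^{2\Delta},\qquad G=KD+\tau+\sqrt\kappa,\qquad M=K+K^2D^2+\tau,\qquad\delta=\frac1{2(d+\ln B)}.$$
Take $\beta_i=(1+\delta)^{i-L}$, where $L$ is the least positive integer for which $\beta_1\le\kappa/G^2$. Set
$$\lambda=\kappa\beta_1,\qquad\sigma_0^2=\frac1{K\beta_1},\qquad\xi=\frac{\varepsilon}{100L^2},\qquad n=\left\lceil60L^2\ln\frac{6L}\varepsilon\right\rceil.$$
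The next three quantities will bound the Poincaré constant, the initial divergence and the second moment:
$$C=\frac{44L^2B^2}\lambda,\qquad\Gamma=e^2LB^3\Big(\frac K\kappa\Big)^{d/2},\qquad R^2=\frac{2d+G^2/\kappa}\lambda.$$
Finally, set
$$T=C\ln\frac\Gamma\xi,\qquad\eta=\min\left\{\frac1{K^2R^2},\ \frac{\xi^2}{2M^2dT}\right\},\qquad N=\frac{12L^2nT}\eta.$$

**Theorem 4.1 (Main theorem, with parameters).** Run Algorithm 2 with these parameters, and stop with an arbitrary output if it exceeds $3N/\varepsilon$ moves. The law of the output is within total variation distance $\varepsilon$ of $p$.

This implies Theorem 1.2. Indeed, $G^2/\kappa=(1+(KD+\tau)/\sqrt\kappa)^2\ge1$, and minimality of $L$ gives
$$1/\beta_1\le2G^2/\kappa,\qquad L=O\big(\delta^{-1}\ln(2G^2/\kappa)\big).$$
Hence $L$, $n$, $T$, $1/\eta$, $1/\beta_1$, $1/(\beta_{i+1}-\beta_i)$ and $N$ are all polynomially bounded. A move costs one query and $O(d)$ other operations. The cutoff only serves to make the time bound deterministic.

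## 5 Simulated tempering

Fix $\ell\le L$ and put $\theta_i=\widehat Z_i/Z_i$. Call the estimates $\widehat Z_1,\dots,\widehat Z_\ell$ *accurate* if $|\ln(\theta_{i+1}/\theta_i)|\le1/L$ for all $i<\ell$.

Let $\pi$ be the probability measure on $[\ell]\times\mathbb R^d$ whose density at level $i$ is $\pi_i=r_ip_i$, where $r_i\propto1/\theta_i$. For accurate estimates, any two $r_i$ are within a factor $e$ of each other, so
$$r_i\ge\frac1{eL}. \tag{5.1}$$

The *continuous process* follows the Langevin diffusion of its current level and makes level moves at rate $\lambda$. It is a run of Algorithm 1 with every Euler step replaced by the diffusion.

Let $S$ be the kernel of a level move. Under $\pi$, its flow between $(i,x)$ and $(i+1,x)$ is $\frac12\min\{\pi_i(x),\pi_{i+1}(x)\}$ in both directions. So $S$ is a self-adjoint contraction on $L^2(\pi)$. The generator of the continuous process is the diffusion generator (Fact A.2) plus the bounded operator $\lambda(S-I)$. The process is therefore reversible for $\pi$, and its Dirichlet form on $g=(g_1,\dots,g_\ell)$ is
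$$\mathcal E(g)=\sum_{i\le\ell}\int\|\nabla g_i\|^2\pi_i+\frac\lambda2\sum_{i<\ell}\int(g_{i+1}-g_i)^2\min\{\pi_i,\pi_{i+1}\}. \tag{5.2}$$

A *test function* is a bounded $C^1$ function with bounded gradient. By Fact A.2, it suffices to prove a Poincaré inequality for $\mathcal E$ when every $g_i$ is a test function.

## 6 A linear inequality along the temperatures

Fix test functions $g_1,\dots,g_k$. For a sequence $u=(u_1,\dots,u_k)$ of nonnegative integrable functions, define
$$\Phi_k(u)=\int g_1^2\,u_1+\sum_{i<k}\left[\frac4\lambda\int\|\nabla g_i\|^2u_i+\int(g_{i+1}-g_i)^2u_{i+1}\right].$$
Note that $\Phi_k$ is linear and monotone in $u$.

**Lemma 6.1.** Let $\nu=(\nu_1,\dots,\nu_k)$ be probability densities such that, for all $i<k$,
$$\nu_{i+1}\le2\nu_i\qquad\text{and}\qquad\operatorname{Var}_{\nu_i}(g_i)\le\frac1\lambda\int\|\nabla g_i\|^2\nu_i.$$
Then $\int g_k^2\,\nu_k\le2k\,\Phi_k(\nu)$.

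*Proof.* Draw independent points $X_i\sim\nu_i$ and write
$$g_k(X_k)=g_1(X_1)+\sum_{i<k}\big[g_i(X_{i+1})-g_i(X_i)\big]+\sum_{i<k}(g_{i+1}-g_i)(X_{i+1}).$$
There are fewer than $2k$ terms. By Cauchy–Schwarz, $\mathbb E\,g_k(X_k)^2$ is at most $2k$ times the sum of their second moments. For a bracketed term,
$$\mathbb E\big[g_i(X_{i+1})-g_i(X_i)\big]^2\le2\iint(g_i(y)-g_i(x))^2\nu_i(x)\nu_i(y)\,dx\,dy=4\operatorname{Var}_{\nu_i}(g_i)\le\frac4\lambda\int\|\nabla g_i\|^2\nu_i.$$
The other second moments are exactly the remaining terms of $\Phi_k(\nu)$. ∎

## 7 Simulated tempering for log-concave mixtures

### 7.1 Comparing to the components

Let $\nu_{i,j}$ be the probability density proportional to $e^{-\beta_if_j}$, and put
$$h_i=e^{2\Delta}\sum_{j=1}^mw_j^{\beta_i}\nu_{i,j}.$$

**Lemma 7.1.** The following hold pointwise.

(a) $p_i\le h_i\le B^2p_i$ for $i\le L$.

(b) $\nu_{i+1,j}\le2\nu_{i,j}$ and $p_{i+1}\le e\,p_i$ for $i<L$.

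*Proof.* Adding constants to $f_0$ and $f$ changes none of these densities. So assume $f_0(0)=0$ and $\tilde f\le f\le\tilde f+2\Delta$. Then $f_0$, $\tilde f$ and $f$ are nonnegative. Let $A(\beta)=\int e^{-\beta f_0}$, which equals $\int e^{-\beta f_j}$ for every $j$.

(a) For $0<\beta\le1$, the map $t\mapsto t^\beta$ is concave, subadditive and increasing. These three properties give, in order,
$$\sum_jw_je^{-\beta f_j}\le e^{-\beta\tilde f}\le\sum_jw_j^\beta e^{-\beta f_j}\le me^{-\beta\tilde f}.$$
Also $e^{-2\Delta}e^{-\beta\tilde f}\le e^{-\beta f}\le e^{-\beta\tilde f}$. Combining these bounds, and integrating for the second statement, we get
$$e^{-\beta f}\le\sum_jw_j^\beta e^{-\beta f_j}\le Be^{-\beta f},\qquad e^{-2\Delta}A(\beta)\le Z(\beta)\le mA(\beta). \tag{7.1}$$
Since $\nu_{i,j}=e^{-\beta_if_j}/A(\beta_i)$, this gives (a).

(b) Convexity gives $f_0(tx)\ge tf_0(x)$ for $t\ge1$. By a change of variables,
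$$A(\beta)=t^d\int e^{-\beta f_0(tx)}\,dx\le t^dA(t\beta). \tag{7.2}$$
As $f_j\ge0$, it follows that $\nu_{i+1,j}/\nu_{i,j}\le A(\beta_i)/A(\beta_{i+1})\le(1+\delta)^d\le2$.

Next, (7.1) and (7.2) give $Z(\beta_i/2)\le2^dB\,Z(\beta_i)$. The function $\ln Z$ is convex by Hölder's inequality. Using $f\ge0$, and then comparing the slopes of $\ln Z$ on $[\beta_i/2,\beta_i]$ and $[\beta_i,\beta_{i+1}]$,
$$\ln\frac{p_{i+1}}{p_i}\le\ln\frac{Z(\beta_i)}{Z(\beta_{i+1})}\le2\delta\ln\frac{Z(\beta_i/2)}{Z(\beta_i)}\le2\delta(d+\ln B)=1.\qquad∎$$

### 7.2 The highest temperature

**Lemma 7.2.** At every point, $\|\nabla f-\nabla f_0\|\le G$ and $\|\nabla^2f\|\le M$.

*Proof.* Fix $x$, and draw an index $J$ with $\mathbb P(J=j)\propto w_je^{-f_j(x)}$. Differentiation gives, at $x$,
$$\nabla\tilde f=\mathbb E\,\nabla f_J,\qquad\nabla^2\tilde f=\mathbb E\,\nabla^2f_J-\operatorname{Cov}(\nabla f_J).$$
Every $\nabla f_j(x)$ is within $KD$ of $\nabla f_0(x)$. So the mean is within $KD$ of $\nabla f_0(x)$, and the covariance has norm at most $K^2D^2$. Now apply (1.1). ∎

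**Lemma 7.3.** For every test function $g$ there is a constant $c$ with
$$\int(g-c)^2p_1\le\frac4\lambda\int\|\nabla g\|^2p_1.$$

*Proof.* Let $\rho$ be the probability density proportional to $e^{-\beta_1f_0}$, and let $v=\sqrt{p_1/\rho}$. Lemma 7.2 and $\beta_1G^2\le\kappa$ give $\|\nabla v\|\le\frac12\beta_1Gv\le\frac12\sqrt\lambda\,v$.

Choose $c$ so that $(g-c)v$ has mean zero under $\rho$. Since $\beta_1f_0$ is $\lambda$-strongly convex, Fact A.1 and the product rule give
$$\sqrt\lambda\,\|g-c\|_{L^2(p_1)}=\sqrt\lambda\,\|(g-c)v\|_{L^2(\rho)}\le\big\|\nabla\big((g-c)v\big)\big\|_{L^2(\rho)}\le\|\nabla g\|_{L^2(p_1)}+\frac{\sqrt\lambda}2\|g-c\|_{L^2(p_1)}.$$
Rearrange and square. ∎

### 7.3 The Poincaré inequality

**Theorem 7.4.** If the estimates are accurate, then $\operatorname{Var}_\pi(g)\le C\,\mathcal E(g)$.

*Proof.* Subtracting one constant from all the $g_i$ changes neither side. So we may assume that Lemma 7.3 holds for $g_1$ with $c=0$.

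Fix $k\le\ell$. For each $j$, the sequence $\nu_{\cdot,j}=(\nu_{1,j},\dots,\nu_{k,j})$ satisfies the hypotheses of Lemma 6.1. This follows from Lemma 7.1(b) and Fact A.1, because $\kappa\beta_i\ge\lambda$.

Put $a_j=e^{2\Delta}w_j^{\beta_k}$. For $i\le k$ we have $w_j^{\beta_k}\le w_j^{\beta_i}$. Hence, by Lemma 7.1(a),
$$p_k\le\sum_ja_j\nu_{k,j},\qquad\sum_ja_j\nu_{i,j}\le h_i\le B^2p_i\quad(i\le k).$$
Lemma 6.1 and the linearity and monotonicity of $\Phi_k$ now give
$$\int g_k^2\,p_k\le\sum_ja_j\int g_k^2\,\nu_{k,j}\le2L\,\Phi_k\Big(\sum_ja_j\nu_{\cdot,j}\Big)\le2LB^2\,\Phi_k(p_1,\dots,p_k).$$

It remains to compare $\Phi_k$ with (5.2). By (5.1) and Lemma 7.1(b),
$$p_i\le eL\,\pi_i,\qquad p_{i+1}\le e^2L\min\{\pi_i,\pi_{i+1}\}.$$
Bounding the first term of $\Phi_k$ by Lemma 7.3, and using $2e^2\le8e$, we obtain
$$\Phi_k(p_1,\dots,p_k)\le\frac8\lambda\sum_{i\le\ell}\int\|\nabla g_i\|^2p_i+\sum_{i<\ell}\int(g_{i+1}-g_i)^2p_{i+1}\le\frac{8eL}\lambda\,\mathcal E(g).$$
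Therefore
$$\operatorname{Var}_\pi(g)\le\sum_kr_k\int g_k^2\,p_k\le\frac{16eL^2B^2}\lambda\,\mathcal E(g)\le C\,\mathcal E(g).\qquad∎$$

**Remark 7.5.** For an unperturbed mixture of Gaussians with covariance $\sigma^2I$ and $D\ge\sigma$, this gives $C=O(m^2L^2D^2)$. The corresponding bound in [GLR18, Theorem 7.6] is $O(w_{\min}^{-3}L^2D^2)$.

## 8 Discretization

**Lemma 8.1.** Start the continuous process as in Algorithm 1. Its law at time $T$ is within total variation distance $\xi/2$ of the law of the final state of a run.

*Proof.* Use the same Poisson points for both processes and condition on them. A run is then a fixed sequence of level moves and Euler steps. The step lengths $s\le\eta$ sum to $T$. Since $\lambda\le\kappa\le K$, we have $R^2\ge1/K$ and $G\le KR$. In particular $\eta\le1/K$.

*Second moments.* Write $\nabla f_0(x)=Hx$, where $H=\int_0^1\nabla^2f_0(tx)\,dt$ lies between $\kappa I$ and $KI$. With $a=s\beta_i\kappa\in[s\lambda,1]$, Lemma 7.2 and convexity of the square give
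$$\|x-s\beta_i\nabla f(x)\|^2\le\Big((1-a)\|x\|+a\frac G\kappa\Big)^2\le(1-s\lambda)\|x\|^2+\frac{sG^2}\kappa.$$
The noise adds $2ds$ in expectation. So at any level, the expected squared norm after an Euler step from $x$ is at most $(1-s\lambda)\|x\|^2+s\lambda R^2$.

Level moves do not change $x$, and initially $\mathbb E\|x\|^2=d\sigma_0^2\le R^2$. Thus $\mathbb E\|x\|^2\le R^2$ throughout the run. As $\|\nabla f(x)\|\le K\|x\|+G$,
$$\mathbb E\|\nabla f(x)\|^2\le(KR+G)^2\le4K^2R^2\le4/\eta. \tag{8.1}$$

*Relative entropy.* The drift $-\beta_i\nabla f$ is $M$-Lipschitz by Lemma 7.2. By Fact A.4, the KL divergence of an Euler step from $x$, relative to the diffusion from $x$, is at most
$$\frac{M^2}4\int_0^s\big(t^2\|\nabla f(x)\|^2+2td\big)\,dt=\frac{M^2s^2}4\Big(\frac s3\|\nabla f(x)\|^2+d\Big).$$
By (8.1), its expectation along the run is at most $M^2d\eta s$. Level moves have the same kernel in both processes and contribute nothing.

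By the chain rule, the KL divergence of the run's sequence of states, relative to that of the continuous process, is at most $M^2d\eta T\le\xi^2/2$. Pinsker's inequality $d_{TV}\le\sqrt{\mathrm{KL}/2}$ gives the bound $\xi/2$. Finally, average over the Poisson points. ∎

## 9 Proof of main theorem

**Lemma 9.1.** Suppose $\widehat Z_1,\dots,\widehat Z_\ell$ are accurate. Then Algorithm 1 returns a sample whose law is within total variation distance $6L\xi$ of $p_\ell$. Its expected number of moves is at most $12LT/\eta$.

*Proof.* We first bound the initial divergence. Let $\varphi$ be the density of $N(0,\sigma_0^2I)$, and choose $j$ with $w_j\ge1/m$. Lemma 7.1(a) and the bounds $\frac\kappa2\|x\|^2\le f_0(x)-f_0(0)\le\frac K2\|x\|^2$ give
$$p_1(x)\ge B^{-3}\nu_{1,j}(x)\ge B^{-3}(\kappa/K)^{d/2}\varphi(x-\mu_j).$$
Completing the square,
$$\int\frac{\varphi(x)^2}{\varphi(x-\mu_j)}\,dx=e^{K\beta_1\|\mu_j\|^2}\le e^{K\kappa D^2/G^2}\le e.$$
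With (5.1), this shows that the initial law $q_0$ satisfies $\|dq_0/d\pi\|^2_{L^2(\pi)}=r_1^{-1}\int\varphi^2/p_1\le\Gamma$.

By Theorem 7.4 and Fact A.3, the continuous process at time $T$ is within $\frac12e^{-T/C}\sqrt\Gamma\le\xi/2$ of $\pi$. By Lemma 8.1, the final state of a run is within $\xi$ of $\pi$. Conditioning both laws on level $\ell$ leaves a distance of at most $2\xi/r_\ell\le6L\xi$.

A run ends at level $\ell$ with probability at least $r_\ell-\xi\ge1/(3L)$. Its expected number of moves is at most $T/\eta+2\lambda T+1\le4T/\eta$, because $\eta\le1/\lambda\le T$. Wald's identity gives the stated cost. ∎

*Proof of Theorem 4.1.* Suppose stage $\ell<L$ begins with accurate estimates, and condition on them. The update in Algorithm 2 reads
$$\frac{\theta_{\ell+1}}{\theta_\ell}=\frac1n\sum_{k=1}^n\frac{p_{\ell+1}(x_k)}{p_\ell(x_k)}.$$
The summands are independent, and they lie in $[0,e]$ by Lemma 7.1(b). Under $p_\ell$ their mean would be $1$. By Lemma 9.1, their actual mean is within $6eL\xi\le1/(4L)$ of $1$. Hoeffding's inequality gives
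$$\mathbb P\left(\Big|\frac{\theta_{\ell+1}}{\theta_\ell}-1\Big|>\frac1{2L}\right)\le2\exp\Big(-\frac n{8e^2L^2}\Big)\le\frac\varepsilon{3L}.$$
Outside this event $|\ln(\theta_{\ell+1}/\theta_\ell)|\le1/L$, so the next stage also begins with accurate estimates. In stage 1, accuracy holds vacuously.

There are now three sources of error.

1. Some stage begins with inaccurate estimates. This has probability at most $\varepsilon/3$.
2. The stages that begin with accurate estimates use more than $3N/\varepsilon$ moves. They make at most $Ln$ calls to Algorithm 1, so their expected cost is at most $N$ by Lemma 9.1. By Markov's inequality, this event has probability at most $\varepsilon/3$.
3. Given accurate estimates, the final sample of the algorithm without cutoff is within $6L\xi\le\varepsilon/3$ of $p_L=p$.

Outside the first two events the cutoff is never used. The total error is therefore at most $\varepsilon$. ∎

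## 10 Conclusion

Rapid mixing came from four properties:

- Each component satisfies a Poincaré inequality.
- Each density is at most a constant times the next hotter one.
- The weight of a component does not drop, up to a polynomial factor, as the temperature rises.
- The hottest level mixes on its own.

The common shape of the components supplies the third property, since they share the normalizer $A(\beta)$. Lemma 6.1 makes no reference to that shape, so it is available for other families with these properties.

## References

[BÉ85] D. Bakry and M. Émery. Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 1985.

[BGL14] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[BL76] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22, 1976.

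[CG21] P. Cattiaux and A. Guillin. Functional inequalities for perturbed measures with applications to log-concave measures and to some Bayesian problems. arXiv:2101.11257.

[Dal17] A. S. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. *J. R. Stat. Soc. B* 79, 2017.

[DS91] P. Diaconis and D. Stroock. Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.* 1, 1991.

[GBZ25] J. Garg, K. Balasubramanian and Q. Zhou. Restricted spectral gap decomposition for simulated tempering targeting mixture distributions. *NeurIPS*, 2025.

[GLR17] R. Ge, H. Lee and A. Risteski. Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. arXiv:1710.02736.

[GLR18] R. Ge, H. Lee and A. Risteski. Simulated tempering Langevin Monte Carlo II: an improved proof using soft Markov chain decomposition. arXiv:1812.00793.

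[KS91] I. Karatzas and S. Shreve. *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, 1991.

[LV06] L. Lovász and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*, 2006.

[MP92] E. Marinari and G. Parisi. Simulated tempering: a new Monte Carlo scheme. *Europhys. Lett.* 19, 1992.

[MR02] N. Madras and D. Randall. Markov chain decomposition for convergence rate analysis. *Ann. Appl. Probab.* 12, 2002.

[Qin26] Q. Qin. Decomposition bounds for MCMC with mixture targets: multimodality and heavy-tailedness. arXiv:2611.20513.

[Sin92] A. Sinclair. Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combin. Probab. Comput.* 1, 1992.

[Wie85] N. Wielens. The essential self-adjointness of generalized Schrödinger operators. *J. Funct. Anal.* 61, 1985.

[WSH09] D. Woodard, S. Schmidler and M. Huber. Conditions for rapid mixing of parallel and simulated tempering on multimodal distributions. *Ann. Appl. Probab.* 19, 2009.

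[Zho25] Q. Zhou. Polynomial mixing times of simulated tempering for mixture targets by conductance decomposition. arXiv:2511.00708.

## A Background on Markov processes

**Fact A.1** (Poincaré inequality; [BL76, BÉ85]). Let $\rho\propto e^{-V}$ be a probability density, with $V$ $\alpha$-strongly convex for some $\alpha>0$. Then $\operatorname{Var}_\rho(g)\le\alpha^{-1}\int\|\nabla g\|^2\rho$ for every $C^1$ function $g\in L^2(\rho)$.

**Fact A.2** (Langevin diffusion; [BGL14, Chapters 1 and 3], and [Wie85] for potentials that are not smooth). Let $\rho\propto e^{-V}$ be a probability density with $\nabla V$ Lipschitz. The diffusion $dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t$ exists for all time and is reversible for $\rho$. Its Dirichlet form is the closure of $\int\|\nabla g\|^2\rho$ on $C_c^\infty(\mathbb R^d)$.

**Fact A.3** (Convergence; [BGL14, Section 4.2] and Cauchy–Schwarz). Suppose a Markov process is reversible for $\pi$ and satisfies $\operatorname{Var}_\pi\le C\mathcal E$. If $q_t$ is its law at time $t$ and $q_0\ll\pi$, then
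$$d_{TV}(q_t,\pi)\le\tfrac12e^{-t/C}\,\|dq_0/d\pi\|_{L^2(\pi)}.$$

**Fact A.4** (Girsanov's theorem [KS91, Section 3.5] and data processing). Let $b$ be Lipschitz, and let $dY_t=b(Y_t)\,dt+\sqrt2\,dW_t$ with $Y_0=x$. Put $X_t=x+tb(x)+\sqrt2\,W_t$. Then
$$\mathrm{KL}\big(\operatorname{Law}(X_s)\,\|\,\operatorname{Law}(Y_s)\big)\le\frac14\int_0^s\mathbb E\|b(X_t)-b(x)\|^2\,dt.$$
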